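# Covariance Matrix Adaptation Can Defeat the Sufficient Decrease Globalization of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente showed that evolution strategies with a sufficient decrease test reach Clarke stationary points, provided that certain limit directions are dense in the unit sphere. We show that under covariance matrix adaptation (CMA) both this hypothesis and the conclusion can fail, whatever rule is used to enlarge the step size.

Given δ > 0 and a bounded set of starting points, we construct a deterministic, nonconvex Lipschitz function with bounded level sets. From each of these points, for every forcing function and every admissible step-size rule, the following happens to their mean/mean method with probability at least 1 − δ: the normalized covariance matrix converges to a matrix of rank one, and no limit point of the iterates is Clarke stationary.

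The result requires explicit inequalities on the parameters. We verify them for the default rank-μ update in every dimension n ≥ 2. In all sufficiently large dimensions we also verify them with the default rank-one term added, its path being driven by the accepted steps. The directions are either unrestricted, or drawn from a trace-normalized covariance matrix and kept within sufficiently wide bounds.

**Keywords:** Evolution strategy, covariance matrix adaptation, sufficient decrease, Clarke stationarity, counterexample.

## 1 Introduction

An evolution strategy (ES) samples points around its current iterate and averages the best of them. In CMA-ES [9], the selected steps also reshape the sampling distribution. Diouane, Gratton, and Vicente [5] added a sufficient decrease test to such methods. A rejected step shrinks the step size, while after an accepted step the step size may be enlarged arbitrarily. Their preferred version, called mean/mean, applies the test to the weighted mean of the selected points.

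Theorem 4.1 of [5] gives Clarke stationarity for Lipschitz functions when the normalized trial directions are dense in the unit sphere along a suitable subsequence. The hypothesis is motivated there by a calculation with a fixed covariance matrix, whereas the experiments use CMA. It is natural to ask whether the hypothesis can be dropped for CMA sampling, perhaps after a good choice of the step-size rule.

Existing results do not settle this question. Linear convergence has been proved for CMA-ES on ellipsoidal functions [7], and for a (1+1)-ES on larger classes when the condition number of the covariance matrix is assumed bounded [1]. On the negative side, Audet [2] gave examples delimiting the theory of pattern search, and Glasmachers [8] proved premature convergence of the isotropic (1+1)-ES. Huang and Zhang [10] recently showed that probabilistic direct search fails on convex functions when descent directions are too rare relative to its expansion and contraction factors. In [8, 10], the failure comes from a step size that decreases too fast. The framework of [5] can avoid this: if the eigenvalues of the covariance matrix stay in a fixed positive range, resetting the step size after each success gives almost sure stationarity (Proposition 4.1).

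We prove that with CMA no step-size rule is enough. For the algorithm of Section 2, under Assumption 2.1, we construct a function $h$ of one variable and consider
$$f(x)=h(x_1)+\varepsilon|x_1|+\varepsilon^2g(x_2,\dots,x_n),$$
where $g$ is any 1-Lipschitz function. For small $\varepsilon$, with high probability, the trial directions converge to a single line, and the variables $x_2,\dots,x_n$ move by at most an amount independent of $g$. To the best of our knowledge, no such example was known. The closest analogue is McKinnon's example [11], in which a specially chosen Nelder–Mead simplex flattens at a nonstationary point. Here the initial covariance matrix is the identity, and the starting point ranges over any prescribed bounded set.

The underlying mechanism is familiar. When selection carries no information, the covariance update is driven by a product of random matrices, and such products tend to become degenerate [6]. The difficulty is to obtain this effect from a fixed Lipschitz function. Such a function is differentiable almost everywhere, and the step-size rule may return repeatedly to any scale at which the ranking is informative. We build $h$ on a Cantor set so that, from every point and at most scales, the ranking is either nearly uninformative or favors long steps in $x_1$. We then show that the acceptance test prevents any rule from spending much time at the remaining scales.

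Section 2 states the algorithm and Section 3 constructs $h$. The main result is proved in Section 4. Section 5 checks the assumption for the default parameters, and Section 6 discusses what remains open.

## 2 A Class of Globalized CMA-ES's

Let $n\ge2$ and $\lambda\ge\mu\ge1$. The weights $\omega_1\ge\dots\ge\omega_\mu>0$ sum to one, and $\omega_i=0$ for $i>\mu$. Let $c_1\ge0$, $c_\mu>0$, $c_C\in(0,1]$, and $0<\beta_1\le\beta_2<1$. We refer to all these numbers as *the parameters*, and set
$$\mu_f=\Big(\sum_i\omega_i^2\Big)^{-1},\quad \kappa=[c_C(2-c_C)\mu_f]^{1/2},\quad c_0=1-c_1-c_\mu,\quad c_*=c_0-(1-c_C)^2 .$$
A forcing function $\rho$ is positive and nondecreasing, with $\rho(\sigma)/\sigma\to0$ as $\sigma\downarrow0$.

**Algorithm 2.1 Mean/mean CMA-ES (plain and safeguarded versions)**

**Initialization:** Choose $x_0$, $\sigma_0>0$, and $\rho$. Set $C_0=I$ and $p_0=0$.

**For $k=0,1,\dots$:**

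1. **Offspring Generation:** Draw $d_k^1,\dots,d_k^\lambda$ independently from $\mathcal N(0,C_k)$. In the safeguarded version, redraw each of them until $d_{\min}\le\|d_k^i\|\le d_{\max}$.

2. **Parent Selection:** Sort the directions as $\tilde d_k^1,\dots,\tilde d_k^\lambda$ by increasing value of $f(x_k+\sigma_kd)$. Set $a_k=\sum_i\omega_i\tilde d_k^i$.

3. **Sufficient Decrease:** The iteration is successful if
$$f(x_k+\sigma_ka_k)\le f(x_k)-\rho(\sigma_k).$$
In that case set $x_{k+1}=x_k+\sigma_ka_k$ and choose $\sigma_{k+1}\ge\sigma_k$. Otherwise set $x_{k+1}=x_k$ and choose $\sigma_{k+1}\in[\beta_1\sigma_k,\beta_2\sigma_k]$.

4. **CMA Update:** Compute
$$p^+=(1-c_C)p_k+\kappa\,\frac{x_{k+1}-x_k}{\sigma_k},\qquad C^+=c_0C_k+c_1p^+(p^+)^\top+c_\mu\sum_i\omega_i\tilde d_k^i(\tilde d_k^i)^\top .$$
Set $C_{k+1}=\nu C^+$ and $p_{k+1}=\sqrt\nu\,p^+$, where $\nu=1$ in the plain version and $\nu=n/\operatorname{tr}C^+$ in the safeguarded version.

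A *step-size rule* is any measurable way of making the choices in Step 3 from the history so far. This includes the rule $\sigma_{k+1}=\max\{\sigma_k,\sigma_k^{\rm ES}\}$ of [5], however $\sigma_k^{\rm ES}$ is computed. We write $\mathcal F_k$ for the history before the draws of iteration $k$.

The safeguarded version is an instance of [5, Algorithm 3.1]. The plain version omits the bounds on the directions, which were never active in the experiments of [5]. Compared with the path formula in [5, Section 5.1], we take $h_\sigma=1$ and divide by the step size actually used.

Let $\xi_1,\dots,\xi_\lambda$ be independent standard normal variables, with order statistics $\xi_{1:\lambda}\le\dots\le\xi_{\lambda:\lambda}$. Define
$$\Lambda_0=E\log\Big(c_0+c_\mu\sum_i\omega_i\xi_i^2\Big),\qquad \Lambda_1=E\log\Big(c_0+c_\mu\sum_i\omega_i\xi_{i:\lambda}^2\Big).$$
These measure the effect of the rank-μ update on a variance under random selection and along the gradient of a linear function, respectively. Set $\Upsilon=0$ if $c_1=0$, and otherwise
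$$\Upsilon=\frac4{c_*}\Big(c_1c_C+\frac{6\lambda c_\mu^2}{\mu_fc_0^2}\Big).$$

**Assumption 2.1** *The parameters satisfy $c_*>0$, $c_1\kappa^2\le1$, $\Lambda_1-\Lambda_0>\Upsilon$, and*
$$\varrho:=\beta_2^2\Big(1+\frac{1+\lambda c_\mu}{c_0}\Big)<1 .$$

This assumption is in force in Sections 3 and 4, except in Proposition 4.1.

## 3 A Class of Objective Functions

### 3.1 The Construction

Let $Q\ge12$ and $L\ge1$ be integers, and set $q=1/Q$ and $N=QL+1$. We always take $L$ so large that $q^2/\log N\ge1/N$. A *mesh* is a number $N^j$ with $j\in\mathbb Z$. Write $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$ and, for a mesh $w$, define
$$K_w=\{t\in\mathbb R:\langle t/v\rangle\le q\text{ for all meshes }v\ge w\},\qquad K=\bigcap_wK_w,\qquad D(t)=\operatorname{dist}(t,K).$$

Since $qN=L+q$, the set $K_w$ is a union of closed intervals of length $2qw$ centered at multiples of $w$. We call them *cells of mesh $w$*. Each contains $2L+1$ cells of mesh $v=w/N$, the outer two of which share its endpoints. Hence all endpoints of cells lie in $K$.

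These $2L+1$ cells are separated by $2L$ open *gaps of mesh $v$*. Each gap has an *index* $i\in\{1,\dots,L\}$, counted from the nearer end of the cell of mesh $w$. The gaps of all meshes are the components of $\mathbb R\setminus K$. Those of mesh at least $w$ are the components of $\mathbb R\setminus K_w$. Let $D_w(t)$ be the distance from $t$ to the nearest endpoint of a cell of mesh $w$.

Set $h=0$ on $K$. On a gap of mesh $v$ and index $i$, set
$$h(t)=\min\Big\{D(t),\ qv\Big(2-\frac{\log i}{\log N}\Big)+\frac{q^2}{\log N}D(t)\Big\}.\tag{1}$$
The function $h$ is even and 1-Lipschitz. On each gap it is an increasing piecewise linear function of $D$, with slopes at least $1/N$. In particular,
$$D(t)/N\le h(t)\le D(t)\le|t|.\tag{2}$$

Suppose that $t$ lies in a cell of mesh $w=Nv$. Then $h(t)\le v/2$. If also $\langle t/v\rangle\ge4q$, then $D(t)=v(\langle t/v\rangle-q)\ge3qv$, and the second term in (1) is the smaller one. Thus
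$$h(t)=\text{const}+\frac{qv}{\log N}\Big(q\langle t/v\rangle-\log\lceil D_w(t)/v\rceil\Big),\tag{3}$$
where the constant depends only on $q$, $N$, and $v$. Away from the ends of the cell, the periodic term in (3) acts like noise. Near an end, the logarithmic term makes the ranking resemble that of a linear function.

Write $x=(x_1,x')$ with $x'\in\mathbb R^{n-1}$. Our objective functions are
$$f(x)=h(x_1)+\varepsilon|x_1|+\varepsilon^2g(x'),\qquad 0<\varepsilon<1,\quad g\text{ 1-Lipschitz}.\tag{4}$$

### 3.2 The Trial Point

For $t\in\mathbb R$ and $s>0$, let $\tilde\xi_1,\dots,\tilde\xi_\lambda$ be the variables $\xi_i$ sorted by increasing $h(t+s\xi_i)$. Set $t^+=t+s\sum_i\omega_i\tilde\xi_i$. In the rest of this section, $v$ and $w=Nv$ are the meshes with $v<s\le w$.

**Lemma 3.1** *Let $J\ge3$ be an integer and $R>0$.*

*(i) $P(h(t^+)\le N^{-J}s)\le\psi_J:=8\lambda\,\lambda!\,2^{-J}$.*

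*(ii) If $D(t)\le Rs$, then $P(h(t^+)\le N^{-J}s)\ge\varphi_{J,R}>0$, where $\varphi_{J,R}$ does not depend on $L$, $t$, or $s$.*

*(iii) For $\ell\in\mathbb R$, consider the event that $|h(t^+)-\ell|\le\tau s$ or that two of the values $h(t+s\xi_i)$ differ by at most $\tau s$. For fixed $Q$ and $L$, its probability tends to zero as $\tau\downarrow0$, uniformly in $t$, $s$, and $\ell$.*

**Proof.** (i) If $D(r)\le N^{1-J}s$, then $\langle r/v'\rangle\le2q$ for the $J-2$ meshes $v'=vN^{-i}$, $0\le i\le J-3$. Each condition defines intervals of length $4qv'$. One such interval meets at most $4qN+2\le6qN$ intervals of the next condition. Together, the conditions therefore define a $v$-periodic set of density at most $(6q)^{J-2}\le2^{2-J}$.

Let $Y$ be normal with mean $t$ and standard deviation in $[s/\lambda,s]$. By unimodality, the density of $Y$ modulo $v$ is at most $1/v+\lambda/s\le2\lambda/v$. Hence
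$$P\big(D(Y)\le N^{1-J}s\big)\le8\lambda2^{-J}.\tag{5}$$
The point $t^+$ equals one of the $\lambda!$ variables $t+s\sum_i\omega_i\xi_{\pi(i)}$, where $\pi$ is a permutation. Each is of this type, so (2) gives (i).

(ii) Take a point of $K$ nearest to $t$, and the cell of mesh $w$ containing it. Moving from that point toward the center of the cell, we find $\bar t\in v\mathbb Z$ such that $[\bar t-qs,\bar t+qs]$ lies in the cell and $|\bar t-t|\le(R+2)s$. Let $\mathcal B$ be the set of $\eta\in[-q,q]^\lambda$ such that
$$\Big\langle \frac{s}{vN^{-l}}\sum_i\omega_i\eta_{\pi(i)}\Big\rangle\le q\qquad\text{for all }\pi\text{ and all }0\le l\le J.$$

We bound its volume by the usual pigeonhole argument for Bohr sets. Partition $[0,q]^\lambda$ according to which of $Q$ equal arcs of $\mathbb R/\mathbb Z$ contains each of these $(J+1)\lambda!$ linear forms. One class has volume at least $q^{\lambda+(J+1)\lambda!}$. Subtracting one of its elements maps that class into $\mathcal B$.

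If $\xi_i=(\bar t-t)/s+\eta_i$ with $\eta\in\mathcal B$, then $t^+\in K_{vN^{-J}}$ whatever the ranking, so $h(t^+)\le N^{-J}s$. These vectors $\xi$ lie in $[-R-3,R+3]^\lambda$, where the normal density is bounded below.

(iii) It suffices to bound $P(|h(Y)-\ell|\le\tau s)$ uniformly, for $Y$ as above. For a pair of values, one conditions on one of them. The event in (5) and the event $|Y-t|>Rs$ have small probability when $J$ and $R$ are large. Outside them, $Y$ lies in one of at most $2RN^J+2$ gaps. In each gap, the set $\{|h-\ell|\le\tau s\}$ has measure at most $4N\tau s$. Since the density of $Y$ is at most $\lambda/s$, the claim follows. ∎

In particular, ties in the ranking by $h$ have probability zero.

### 3.3 The Ranking

For a positive definite matrix $M$, write $\operatorname{sch}(M)=M_{22}-M_{12}^2/M_{11}$. For $\eta\in\mathbb R^\lambda$, define
$$G(\eta)=E\log\frac{\operatorname{sch}(M)}{M_{11}},\qquad M=c_0I_2+c_\mu\sum_i\omega_i\binom{\eta_i}{\zeta_i}\binom{\eta_i}{\zeta_i}^{\!\top},$$
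where the $\zeta_i$ are independent standard normal variables. The function $G$ is continuous and grows at most logarithmically. Hence $G^*=\max_\pi|G(\xi_{\pi(1)},\dots,\xi_{\pi(\lambda)})|$ is square integrable.

When $\eta=\xi$ is unsorted, $M_{11}$ and $M_{22}$ have the same law, so
$$\gamma_0:=-E\,G(\xi)=E\log\frac{M_{22}}{\operatorname{sch}(M)}>0 .$$
Set $\gamma=\min\{\gamma_0,\Lambda_1-\Lambda_0-\Upsilon\}>0$.

Given $\theta\in(0,1)$, call the pair $(t,s)$ *passive* if $D(t)\ge s/\theta$, and *active* otherwise. An active pair is *critical* if
$$\theta\ell<s<\ell/\theta\quad\text{for some }\ell\in\{v,\,w,\,D_w(t)\}.\tag{6}$$

**Lemma 3.2** *There exist $Q$ and $\theta$ such that, for every admissible $L$,*
$$E\,G(\tilde\xi)\le-\gamma/2-\Upsilon\ \text{ for passive pairs},\qquad E\,G(\tilde\xi)\le-\gamma/2\ \text{ for active noncritical pairs}.$$

**Proof.** First consider sorting the $\xi_i$ by decreasing distance from a number $m\ge0$. If $\xi_l$ precedes $\xi_i$ although $\xi_l>\xi_i$, then $\xi_l+\xi_i\ge2m\ge0$, and so $\xi_l^2\ge\xi_i^2$. Exchanging adjacent pairs of this kind leads to the increasing order. Since the weights are nonincreasing, no exchange increases the weighted sum of squares. That sum is therefore at least $\sum_i\omega_i\xi_{i:\lambda}^2$. Using $\operatorname{sch}(M)\le M_{22}$, we obtain
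$$E\,G\le\Lambda_0-\Lambda_1\le-\gamma-\Upsilon\tag{7}$$
for this ranking. The bound also holds for $m<0$, by symmetry, and for the increasing order itself.

Changing a ranking on an event of probability $\chi$ changes $E\,G$ by at most $2(\chi E[(G^*)^2])^{1/2}$. Fix $Q\ge12$ so that this is at most $\gamma/4$ for $\chi=10\lambda^2q$.

Suppose that no $\theta$ works, and take a sequence of violations $(\theta,L,t,s)$ with $\theta\to0$. An active noncritical pair satisfies $v/\theta\le s\le\theta w$, and either $D_w(t)\ge s/\theta$ or $D_w(t)\le\theta s$. Passing to a subsequence leaves three cases.

*Case 1: the pairs are passive.* With probability tending to one, all the points $t+s\xi_i$ lie in the gap containing $t$. They are then sorted by decreasing distance from its midpoint. By (7), $\limsup E\,G(\tilde\xi)\le-\gamma-\Upsilon$.

In the other two cases, put $U_i=\langle(t+s\xi_i)/v\rangle$. Since $s/v\to\infty$, for real $a$ and integer $l\ne0$ we have
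$$\big|E\exp\big(\mathrm i a\xi_1+2\pi\mathrm il(t+s\xi_1)/v\big)\big|=e^{-(a+2\pi ls/v)^2/2}\to0 .$$
Thus $(\xi,U)$ converges in law to a vector with independent components, in which the $U_i$ are uniform on $[0,1/2]$. In particular, the probability that some $U_i<4q$ is at most $8\lambda q+o(1)$.

*Case 2: the pairs are active and $D_w(t)\ge s/\theta$.* Outside $K_w$ we have $D=D_w$, so $t$ lies in a cell of mesh $w$. With probability tending to one, all the points $t+s\xi_i$ lie in that cell. Their logarithmic terms in (3) differ by amounts tending to zero in probability. Hence, outside an event of probability at most $8\lambda q+o(1)$, the ranking is by increasing $U_i$.

For the ranking by $U_i$, convergence in law and domination by $G^*$ give $E\,G\to-\gamma_0$. Therefore $\limsup E\,G(\tilde\xi)\le-3\gamma/4$.

*Case 3: the pairs are active and $D_w(t)\le\theta s$.* By symmetry, assume that the nearest endpoint is the right end of its cell. With probability tending to one, both of the following hold.

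- The points with $\xi_i>0$ lie in the near half of the adjacent gap, whose mesh is at least $w$. Their values increase with $\xi_i$ and exceed $v$, by (1) and $qw>v$.
- The points with $\xi_i<0$ lie in the cell and have values at most $v/2$. Moreover, $\lceil D_w(t+s\xi_i)/v\rceil=(1+o(1))s|\xi_i|/v$.

By (3), the ranking is then the increasing order, unless some $U_i<4q$ or $\big|\log|\xi_i/\xi_l|\big|\le q$ for some $i\ne l$. The density of $\log|\xi_1/\xi_2|$ is at most $1/\pi$, so the exceptions have probability at most $9\lambda^2q+o(1)$. By (7), $\limsup E\,G(\tilde\xi)\le-3\gamma/4$.

Each case contradicts the assumed violations. ∎

From now on $Q$ and $\theta$ are fixed. The integer $L$ is still free.

## 4 Non-Convergence

### 4.1 One Iteration

We drop the index $k$ and mark updated quantities by $+$. Let $C=AA^\top$ be the Cholesky factorization, with $A$ lower triangular, and let $S\in\{0,1\}$ indicate success. Put
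$$z^i=A^{-1}d^i,\qquad \bar z=\sum_i\omega_i\tilde z^i,\qquad y=A^{-1}p,\qquad u=(1-c_C)y+\kappa S\bar z,$$
$$M=c_0I+c_\mu\sum_i\omega_i\tilde z^i(\tilde z^i)^\top,\qquad \hat M=M+c_1uu^\top .$$
Then $p^+=Au$ and $C^+=A\hat MA^\top$. Since $C\succeq c_1pp^\top$, we have $c_1\|y\|^2\le1$. Define $W$ by
$$e^W=\frac3{c_0}\Big(1+\sum_{i=1}^\lambda\|z^i\|^2\Big)\max\Big\{1,\ \max_\pi\Big|\sum_i\omega_iz_1^{\pi(i)}\Big|^{-2}\Big\}.$$
Because $c_1\kappa^2\le1$, the eigenvalues of $\hat M$ lie in $[c_0,\,3(1+\sum_i\|z^i\|^2)]$. In both versions it follows that
$$\operatorname{cond}\hat M\le e^W,\qquad \|\bar z\|^2\le e^W\bar z_1^2,\qquad e^{-W}\le\frac{(C_{k+1})_{11}}{(C_k)_{11}}\le\frac{\hat M_{11}}{c_0}\le e^W.\tag{8}$$

In the safeguarded version we assume $d_{\min}\le d_*$ and $d_{\max}\ge1/d_*$ for a small number $d_*$. There $\operatorname{tr}C=n$, so the largest eigenvalue of $C$ is at least one, and a draw is rejected with probability at most $d_*+nd_*^2$. We require this to be at most $1/2$. The density of each accepted $z^i$ is then at most twice the standard normal density. Hence, in both versions,
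$$E[W_k^2\mid\mathcal F_k]\le\bar W^2$$
for a constant $\bar W$ depending only on the parameters. The same bound holds if $W$ is computed from the first draws.

Fix $j\in\{2,\dots,n\}$ and set
$$b=C_{1j}/C_{11},\qquad r=C_{jj}/C_{11}-b^2>0 .$$
Thus $b$ is the slope, and $\sqrt r$ the relative thickness, of the sampling distribution in the plane of the variables $1$ and $j$. Rows $1$ and $j$ of $A$ are $\sqrt{C_{11}}\,e_1^\top$ and $\sqrt{C_{11}}\,(be_1+\sqrt r\,o)^\top$, for a unit vector $o\perp e_1$. For $z,y,u,M,\hat M$, the subscripts $1$ and $2$ will denote components along $e_1$ and $o$. Our potential is
$$\Phi=\log r+\frac{c_1(1-c_C)^2}{c_*}\,y_2^2,\qquad\text{where}\quad y_2=\frac{p_j-bp_1}{\sqrt{rC_{11}}}.$$
The factor $\nu$ in Step 4 does not affect $b$, $r$, $y$, or $\Phi$.

**Lemma 4.1** *Let $V=(u_2-u_1M_{12}/M_{11})^2$. Then*
$$|b^+-b|\le\sqrt{re^W},\qquad |a_j/a_1-b|\le\sqrt{re^W},\qquad|\Phi^+-\Phi|\le W+1/c_*,\tag{9}$$
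$$\Phi^+-\Phi\le\log\frac{\operatorname{sch}(M)}{M_{11}}+\frac{c_1}{c_*}\big(V-(1-c_C)^2y_2^2\big).\tag{10}$$

**Proof.** The form of the rows of $A$ gives
$$b^+=b+\sqrt r\,\frac{\hat M_{12}}{\hat M_{11}},\qquad r^+=r\,\frac{\operatorname{sch}(\hat M)}{\hat M_{11}},\qquad \frac{a_j}{a_1}=b+\sqrt r\,\frac{\bar z_2}{\bar z_1}.$$
The numbers $\hat M_{11}$, $\hat M_{22}$, and $\operatorname{sch}(\hat M)$ lie between the extreme eigenvalues of $\hat M$, and $\hat M_{12}^2\le\hat M_{11}\hat M_{22}$. Now (8) and $c_1y_2^2\le1$ yield (9).

The Schur complement $\operatorname{sch}(\hat M)$ is the minimum over $m$ of $\hat M_{22}-2m\hat M_{12}+m^2\hat M_{11}$. Taking $m=M_{12}/M_{11}$ gives $\operatorname{sch}(\hat M)\le\operatorname{sch}(M)+c_1V$. Since $\hat M_{11}\ge M_{11}$ and $\operatorname{sch}(M)\ge c_0$,
$$\log\frac{r^+}r\le\log\frac{\operatorname{sch}(M)}{M_{11}}+\frac{c_1V}{c_0}.$$
Moreover,
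$$(y_2^+)^2=\frac{(u_2-u_1\hat M_{12}/\hat M_{11})^2}{\operatorname{sch}(\hat M)}=\Big(\frac{M_{11}}{\hat M_{11}}\Big)^2\frac V{\operatorname{sch}(\hat M)}\le\frac V{c_0}.$$
Combining these bounds with $c_*+(1-c_C)^2=c_0$ proves (10). ∎

Write $t_k=(x_k)_1$ and $s_k=\sigma_k\sqrt{(C_k)_{11}}$. An iteration is passive, active, or critical according to the pair $(t_k,s_k)$. Its *cost* is
$$I=\mathbf 1\{\text{critical}\}+\mathbf 1\{\text{active}\}\,(S+c_1y_1^2)\le3 .$$

The *model iteration* starts from the same state, keeps the first draws, and uses the objective $h(x_1)$ in Steps 2 and 3. With $\xi_i=z_1^i$, its ranking and the first coordinate $t_k^+$ of its trial point are those of Section 3.2.

**Lemma 4.2** *There is a constant $\Gamma$, depending only on the parameters, such that from every state the model iteration satisfies*
$$E[\Phi^+-\Phi]\le-3\gamma/8+\Gamma E[I].$$

**Proof.** The ranking, $S$, $u_1$, and $M_{11}$ are functions of $\xi$. Given $\xi$, the components $\zeta_i=\tilde z_2^i$ are therefore independent standard normal variables. We have
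$$u_2-u_1M_{12}/M_{11}=(1-c_C)y_2+\sum_i\omega_i\big(\kappa S-c_\mu\tilde\xi_iu_1/M_{11}\big)\zeta_i .$$
By (10), $E[\Phi^+-\Phi]\le E\,G(\tilde\xi)+E\,\Pi$, where
$$\Pi=\frac{c_1}{c_*}\sum_i\omega_i^2\big(\kappa S-c_\mu\tilde\xi_iu_1/M_{11}\big)^2 .$$

If $c_1=0$, then $\Pi=0$. In general, let $X=\sum_i\omega_i\tilde\xi_i^2$. Then $c_1u_1^2\le2(c_1y_1^2+SX)$, so
$$\Pi\le\frac4{c_*}\Big(c_1c_CS+\frac{c_\mu^2}{c_0^2}\big(c_1y_1^2X+SX^2\big)\Big).$$
Since $X^2\le\mu_f^{-1}\sum_{i=1}^\lambda\xi_i^4$, both $EX$ and $EX^2$ are at most $3\lambda/\mu_f$. Hence $E\,\Pi\le\Upsilon$. The Cauchy–Schwarz inequality also gives, for a constant $\Gamma'$,
$$E\,\Pi\le\Gamma'\big(E[S+c_1y_1^2]\big)^{1/2}\le\gamma/8+(2\Gamma'^2/\gamma)\,E[S+c_1y_1^2].$$

Combine Lemma 3.2 with the first bound on $E\,\Pi$ for passive iterations, and with the second for active noncritical ones. For critical iterations, the drift is at most $EG^*+\Upsilon$ and $I\ge1$. ∎

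### 4.2 The Average Cost

We now compare the algorithm on (4) with the model. Let $Z$, $\tau$, and $B$ be positive constants. Call iteration $k$ *regular* if

- no direction is redrawn,
- $W_k\le Z$, and
- the event of Lemma 3.1(iii), with $\ell=h(t_k)-\rho(\sigma_k)$, does not occur.

Suppose that
$$4\varepsilon Be^{Z/2}\le\tau .\tag{11}$$
Consider a regular iteration with $\operatorname{tr}C_k\le B^2(C_k)_{11}$. Its offspring and trial point lie within $Be^{Z/2}s_k$ of $x_k$. The function $f(x)-h(x_1)$ is $2\varepsilon$-Lipschitz, so it varies by at most $\tau s_k$ over these points and $x_k$. The ranking and the acceptance decision therefore agree with those of the model iteration.

Define the *auxiliary algorithm* by using $h(x_1)$ in place of $f$ at every iteration with $\operatorname{tr}C_k>B^2(C_k)_{11}$. The step-size rule is extended to the resulting histories in any admissible way. In the auxiliary algorithm, every regular iteration agrees with the model iteration.

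**Lemma 4.3** *For every $\eta\in(0,1)$ there exist $T$, $Z$, $L$, $\tau$, and $d_*$, depending only on $\eta$ and the parameters, with the following property. Whenever (11) holds, the auxiliary algorithm satisfies, for every $k_0$,*
$$P(k_0\text{ is not regular}\mid\mathcal F_{k_0})\le\eta^2,\qquad E\Big[\sum_{k=k_0}^{k_0+T-1}I_k\ \Big|\ \mathcal F_{k_0}\Big]\le\eta T .$$

**Proof.** Let $\chi$ bound the conditional probability that an iteration is not regular, and suppose that $N\ge(e^Z/\beta_1)^T$. The constants will be chosen at the end. All expectations are conditional on $\mathcal F_{k_0}$.

Call an iteration $k$ of the block $[k_0,k_0+T)$ *live* if $k_0,\dots,k-1$ are regular. This event belongs to $\mathcal F_k$. The iterations that are not live have expected total cost at most $3T^2\chi$.

Divide the live iterations into *runs* by cutting after each success. The point $t_k$ is constant on a run. By (8), live iterations $k\le l$ satisfy
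$$s_l\ge s_k/N,\quad\text{and also } s_l\le Ns_k\text{ if they belong to the same run}.\tag{12}$$
Only *active runs*, meaning those that contain an active iteration, have positive cost.

*The cost of an active run.* Condition on the history at its first active iteration. The terms $S$ sum to at most one. An unsuccessful iteration gives
$$(y_1^+)^2=u_1^2/\hat M_{11}\le(1-c_C)^2y_1^2/c_0,$$
so the terms $c_1y_1^2$ sum to at most $c_0/c_*$.

By (12), the mesh $w$ associated with $s_l$ takes at most three values during the rest of the run. Thus at most seven numbers $\ell$ can occur in (6), and they are known at the time of conditioning. Fix one, and let $l$ be the first iteration from then on with $s_l\in(\theta\ell,\ell/\theta)$.

At a regular unsuccessful iteration, $\hat M_{11}\le c_0+1+c_\mu\sum_{i=1}^\lambda\xi_i^2$. Hence (8) gives
$$E\big[s_{l+i}^2\,\mathbf 1\{l+i\text{ is in the same run}\}\mid\mathcal F_l\big]\le\varrho^i\ell^2/\theta^2 .$$
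By Markov's inequality, the expected number of visits to $(\theta\ell,\ell/\theta)$ in the rest of the run is at most $\theta^{-4}/(1-\varrho)$. The expected cost of the run is therefore at most
$$\Gamma_1=1+\frac{c_0}{c_*}+\frac{7}{\theta^4(1-\varrho)} .$$

*The number of active runs.* Let $J\ge4$ and $R>1/\theta$. Every active run, except possibly the last run, ends with a regular successful iteration $k$. We distinguish three types.

(a) $h(t_k^+)\le N^{1-J}s_k$. By Lemma 3.1(i), the expected number of these runs is at most $T\psi_{J-1}$.

(b) $D(t_k)>Rs_k$. Earlier in the run we had $s>\theta D(t_k)$, so $\log s$ has decreased by at least $\log(\theta R)$ within the run. By (8), iteration $l$ decreases $\log s$ by at most $\log(1/\beta_1)+W_l$. The expected number of these runs is thus at most $T(\log(1/\beta_1)+\bar W)/\log(\theta R)$.

(c) Neither (a) nor (b) holds. Since iteration $k$ is regular and successful,
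$$D(t_k)\le Rs_k\quad\text{and}\quad h(t_k)-\rho(\sigma_k)\ge N^{-J}s_k .\tag{13}$$
Condition (13) is $\mathcal F_k$-measurable. Let $k_1$ be the first iteration of the block satisfying both (13) and $h(t_k^+)\le N^{-J}s_k$, with $k_1=\infty$ if there is none. By Lemma 3.1(ii), the expected number of iterations $k\le k_1$ of the block satisfying (13) is at most $1/\varphi_{J,R}$.

If $l>k_1$ is live, then $k_1$ was regular, and hence successful. Regular iterations do not increase $h(t_k)$, so (12) gives
$$h(t_l)\le N^{-J}s_{k_1}\le N^{1-J}s_l .$$
Every regular success at a live iteration after $k_1$ is therefore of type (a). The expected number of runs of type (c) is at most $1/\varphi_{J,R}$.

*Choice of the constants.* The expected cost of the block, divided by $T$, is at most
$$\Gamma_1\Big(\psi_{J-1}+\frac{\log(1/\beta_1)+\bar W}{\log(\theta R)}\Big)+\frac{\Gamma_1}T\Big(1+\frac1{\varphi_{J,R}}\Big)+3T\chi .$$
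Choose $J$ and $R$ so that the first term is at most $\eta/3$. Then choose $T$ so that the second term is at most $\eta/3$. These choices do not depend on $L$. Set $\chi=\min\{\eta^2,\eta/(9T)\}$.

Next choose $Z$ with $\bar W^2/Z^2\le\chi/3$, and an admissible $L$ with $N\ge(e^Z/\beta_1)^T$. Choose $\tau$ so that the probability in Lemma 3.1(iii) is at most $\chi/3$. Finally, choose $d_*$ with $\lambda(d_*+nd_*^2)\le\chi/3$. Then $\chi$ is a valid bound, and both claims follow. ∎

### 4.3 The Main Result

**Theorem 4.1** *Let $n\ge2$ and let Assumption 2.1 hold. There exist a function $h$ of the form (1) and a number $d_*>0$, depending only on the parameters, such that for every $\delta\in(0,1)$ some $\varepsilon\in(0,1)$ has the following property.*

*Apply Algorithm 2.1 to (4), with any 1-Lipschitz $g$, any $x_0$ and $\sigma_0$, any forcing function, and any step-size rule. Use the plain version, or the safeguarded version with $d_{\min}\le d_*$ and $d_{\max}\ge1/d_*$. Then, with probability at least $1-\delta$:*

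*(i) there is a random vector $\mathbf b$ with $\mathbf b_1=1$ such that, at a geometric rate,*
$$C_k/(C_k)_{11}\to\mathbf b\mathbf b^\top\quad\text{and}\quad a_k/(a_k)_1\to\mathbf b;$$

*(ii) for all $k$,*
$$|(x_k)_1|\le4\varepsilon^{-1}|(x_0)_1|\quad\text{and}\quad\|x_k'-x_0'\|\le2\varepsilon^{-2}|(x_0)_1| .$$

**Proof.** Choose $\eta\in(0,1)$ with $2(\Gamma+\bar W+1/c_*)\eta\le\gamma/8$, and take the constants of Lemma 4.3. This fixes $h$ and $d_*$. Consider the auxiliary algorithm for any pair $(B,\varepsilon)$ satisfying (11). The constants $H,H_1,H_2,H_3$ below depend only on $\delta$ and the parameters, and not on this pair.

An iteration differs from the model iteration with conditional probability at most $\eta^2$. Lemma 4.2, (9), and the Cauchy–Schwarz inequality give
$$E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-3\gamma/8+\Gamma E[I_k\mid\mathcal F_k]+\Gamma\eta^2+2(\bar W+1/c_*)\eta .$$
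By Lemma 4.3, the block increments $Y_l=\Phi_{(l+1)T}-\Phi_{lT}$ satisfy $E[Y_l\mid\mathcal F_{lT}]\le-\gamma T/4$. By (9), $EY_l^2\le T^2(\bar W+1/c_*)^2$.

We use the Hájek–Rényi–Chow inequality [4]. If a martingale $(\mathcal M_l)$ starts at zero and its increments have variances $v_l$, then for every positive nondecreasing sequence $(m_l)$,
$$P(|\mathcal M_l|\ge m_l\text{ for some }l\ge1)\le\sum_{l\ge1}v_l/m_l^2 .$$
For each $j$, apply it to $\mathcal M_l=\sum_{i<l}(Y_i-E[Y_i\mid\mathcal F_{iT}])$ with $m_l=H+\gamma Tl/8$. Also apply Markov's inequality to each $W_k^2$, and sum over $k$. Since $\Phi_0=0$, for $H$ large the following event $\mathcal E$ has probability at least $1-\delta$:
$$\Phi_{lT}\le H-\frac{\gamma Tl}8\ \text{ for all }l\text{ and }j,\qquad W_k\le H+\frac{\gamma k}{32T}\ \text{ for all }k .$$

On $\mathcal E$, the last bound in (9) controls the increments within a block, and gives $\Phi_k+W_k\le\text{const}-\gamma k/16$. Since $\log r_k\le\Phi_k$,
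$$\sqrt{r_ke^{W_k}}\le H_1e^{-\gamma k/32}\quad\text{for all }k\text{ and }j.$$
By (9) and $b_0=0$, the slope $b_k$ for coordinate $j$ converges to a limit $\mathbf b_j$, with
$$|\mathbf b_j|\le H_2,\qquad |b_k-\mathbf b_j|+\Big|\frac{(a_k)_j}{(a_k)_1}-\mathbf b_j\Big|\le H_2e^{-\gamma k/32}.\tag{14}$$
Subtracting from $C_k/(C_k)_{11}$ the outer product of its first column leaves a positive semidefinite matrix. Its diagonal consists of zero and the numbers $r_k$. This proves (i) for the auxiliary algorithm.

On $\mathcal E$, the ratio $\operatorname{tr}C_k/(C_k)_{11}=1+\sum_{j\ge2}(b_k^2+r_k)$ is bounded in terms of $n$, $H_1$, and $H_2$. Let $B^2$ be this bound, and take $\varepsilon$ satisfying (11). Then, on $\mathcal E$, the auxiliary algorithm never replaces $f$, and it coincides with Algorithm 2.1.

It remains to prove (ii). Let $\hat t_k=\max_{l\le k}|t_l|$. Every iteration satisfies
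$$(x_{l+1}-x_l)_j=(t_{l+1}-t_l)\,(a_l)_j/(a_l)_1 .$$
When we sum over $l<k$, the contribution of $\mathbf b_j$ telescopes, and (14) bounds the remainder. Hence $\|x_k'-x_0'\|\le H_3\hat t_k$. From $f(x_l)\le f(x_0)$ and (2), we obtain
$$\varepsilon\hat t_k\le2|t_0|+\varepsilon^2H_3\hat t_k .$$
Requiring also $\varepsilon H_3\le1/2$ gives both bounds in (ii). ∎

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\delta\in(0,1)$ and let $\mathcal X\subset\mathbb R^n$ be bounded. There is a Lipschitz function $f$, with bounded level sets and a unique global minimizer, for which the following holds. For every $x_0\in\mathcal X$, every $\sigma_0$, every forcing function, and every step-size rule, with probability at least $1-\delta$ the iterates are bounded and none of their limit points is Clarke stationary.*

**Proof.** Choose $\bar x'$ with $\|\bar x'-x'\|\ge1+2\varepsilon^{-2}|x_1|$ for all $x\in\mathcal X$, and take $g(x')=\|x'-\bar x'\|$. The level sets of $f$ are bounded, and its only global minimizer is $(0,\bar x')$.

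By Theorem 4.1(ii), the iterates are bounded and every limit point $x_*$ satisfies $\|x_*'-\bar x'\|\ge1$. Thus $g$ is smooth near $x_*'$. For the unit vector $d$ along $(0,\bar x'-x_*')$, the Clarke derivative is $f^\circ(x_*;d)=-\varepsilon^2<0$. ∎

This does not contradict [5, Theorem 4.1]. Its density hypothesis fails along every subsequence, since the whole sequence $a_k/\|a_k\|$ has at most two limit points.

The following elementary observation shows that the covariance update is responsible for the failure.

**Proposition 4.1** *Replace Step 4 by any update that keeps the eigenvalues of $C_k$ in a fixed compact subset of $(0,\infty)$, and set $\sigma_{k+1}=\sigma_0$ after each success. If $f$ is locally Lipschitz with bounded level sets, then almost surely every limit point of the iterates is Clarke stationary.*

**Proof.** Consider balls $\mathcal D$ and $\mathcal U$ with rational centers and radii, and rational numbers $\sigma\in(0,\sigma_0)$. In the safeguarded version, take $\mathcal D$ inside the allowed annulus. At each iteration, all $\lambda$ directions lie in $\mathcal D$ with conditional probability bounded away from zero, and then $a_k\in\mathcal D$.

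By the conditional Borel–Cantelli lemma, two facts hold almost surely for all these choices. First, $a_k\in\mathcal D$ infinitely often. Second, if infinitely many iterations have $x_k\in\mathcal U$ and $\sigma_k\in[\beta_1\sigma,\sigma]$, then infinitely many of them have $a_k\in\mathcal D$.

Let $x_*$ be a nonstationary limit point. By the definition of $f^\circ$ and Lipschitz continuity, we can choose $\mathcal D$, a neighborhood $\mathcal U$ of $x_*$, and $\sigma$ so that every iteration with $x_k\in\mathcal U$, $a_k\in\mathcal D$, and $\sigma_k\le\sigma$ succeeds.

If there are finitely many successes, then eventually $x_k=x_*$ and $\sigma_k\le\sigma$, contradicting the first fact. Otherwise, the successful step sizes tend to zero, because $f$ is bounded below. Owing to the reset, every sufficiently late iterate is then tried with a step size in $[\beta_1\sigma,\sigma]$. The second fact gives infinitely many successes with $\sigma_k\ge\beta_1\sigma$, again a contradiction. ∎

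## 5 The Default CMA-ES Parameters

The values used in [5, Section 5.2] are $\beta_1=\beta_2=1/2$, $\lambda=4+\lfloor3\log n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, $\omega_i\propto\log\frac{\lambda+1}{2i}$, and
$$c_1=\frac2{(n+1.3)^2+\mu_f},\qquad c_\mu=\frac{2(\mu_f-2+1/\mu_f)}{(n+2)^2+\mu_f},\qquad c_C=\frac{4+\mu_f/n}{n+4+2\mu_f/n}.$$
The rank-μ update is obtained by setting $c_1=0$. The path then plays no role, and we set $c_C=1$.

**Proposition 5.1** *Assumption 2.1 holds for the default rank-μ update for every $n\ge2$. It holds with the default $c_1$ and $c_C$ for all sufficiently large $n$.*

**Proof.** Let $m_i=E\xi_{i:\lambda}^2$ and $X=\sum_i\omega_i\xi_{i:\lambda}^2$. For $t>0$, let $\mathcal N_t$ be the number of indices $i$ with $\xi_i<-t$. This is a binomial variable with success probability below $1/2$. For $i\le\lambda/2$,
$$P(|\xi_{i:\lambda}|>t)-P(|\xi_{i+1:\lambda}|>t)=P(\mathcal N_t=i)-P(\mathcal N_t=\lambda-i)\ge0,$$
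so $m_i\ge m_{i+1}$. The $m_i$ are symmetric and have average one. Hence $\sum_{i\le l}(m_i-1)\ge0$ for $l\le\mu$, and summation by parts gives
$$EX-1\ge(\omega_1-\omega_2)(m_1-1)\ge\frac{2\log2}{\lambda+1}(m_1-1).$$
Here we used $\sum_{i\le\mu}\log\frac{\lambda+1}{2i}\le\frac{\lambda+1}2$, which follows by comparison with an integral.

The moment $m_1$ increases with $\lambda\ge2$ [3] and equals $2.02\ldots$ for $\lambda=6$ [12]. Thus $m_1>2$ for all $n\ge2$. By the Cauchy–Schwarz inequality and symmetry, $E(X-1)^2\le EX^2\le3\lambda/(2\mu_f)$.

Put $c=c_\mu/(1-c_1)$. Jensen's inequality gives $\Lambda_0<\log(1-c_1)$. Also, $\log(1+t)\ge t-t^2/(2(1-c))$ for $t\ge-c$. Therefore
$$\Lambda_1-\Lambda_0>E\log\big(1+c(X-1)\big)\ge c\Big(\frac{2\log2}{\lambda+1}(m_1-1)-\frac{3\lambda}{4\mu_f}\,\frac c{1-c}\Big).\tag{15}$$

Suppose that $c_1=0$. It suffices to show that
$$\frac c{1-c}\le\frac{1.8\,\mu_f}{\lambda(\lambda+1)}.\tag{16}$$
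Indeed, (16) makes the right-hand side of (15) positive, and gives $\varrho=\frac14\big(2+(\lambda+1)\frac c{1-c}\big)\le2.9/4$.

For $n\ge10$, (16) follows from $c/(1-c)\le2\mu_f/((n+2)^2-\mu_f)$, $\mu_f\le\lambda/2$, and $\lambda+1\le0.94(n+2)$. For $n\le9$, it is enough to check the smallest dimension for each value of $\lambda$:

| $n$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\lambda$ | 6 | 7 | 8 | 9 | 10 |
| $\mu_f$ (rounded) | 2.029 | 2.255 | 2.600 | 2.841 | 3.167 |
| Left side of (16), at most | 0.062 | 0.055 | 0.054 | 0.038 | 0.030 |
| Right side of (16), at least | 0.086 | 0.072 | 0.064 | 0.056 | 0.051 |

Now take the default $c_1$ and $c_C$, and let $n\to\infty$. Riemann sums give $\mu_f/\lambda\to1/4$. Moreover,
$$c\sim2\mu_f/n^2,\qquad c_1\sim2/n^2,\qquad c_*\sim2c_C\sim8/n,\qquad m_1\to\infty .$$
By (15), $n^2(\Lambda_1-\Lambda_0)\to\infty$, whereas $n^2\Upsilon\to4$. Finally, $c_1\kappa^2\to0$ and $\varrho\to1/2$. ∎

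## 6 Conclusions and Future Work

For Lipschitz functions, the density hypothesis in the mean/mean theorem of [5] cannot be dropped under the CMA sampling of Algorithm 2.1 and Assumption 2.1. No forcing function and no rule for enlarging the step size restores almost sure stationarity. Bounds on the eigenvalues of the covariance matrix, together with a reset of the step size, do restore it.

The example is nonconvex and nonsmooth, and its constants are extreme, so it does not indicate how often the failure occurs in practice. We have not shown that the bounds $10^{-10}$ and $10^{10}$ of [5] are wide enough for Theorem 4.1. The proof also does not cover rescaling individual directions drawn from an unnormalized covariance matrix, or other conventions for the evolution path. The default rank-one term in small dimensions remains open, as do the max/max and max/mean versions.
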